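\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{invariant}{Invariant}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\def\P{\mathbb{P}}
\def\calD{\mathcal{D}}
\def\calH{\mathcal{H}}
\def\calA{\mathcal{A}}
\def\err{\mathrm{err}}
\def\DIS{\mathrm{DIS}}
\def\FN{\mathrm{FN}}
\def\POS{\mathrm{POS}}

\title{A Short Analysis of Active Learning from Weak and Strong Labelers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active learner with weak and strong labelers can obtain reliable labels from an expensive oracle and unreliable ones from a cheap annotator. It must find a classifier that fits the oracle's labels while seldom consulting the oracle. Zhang and Chaudhuri (2015) gave an algorithm for this problem, proved it consistent, and bounded its label complexity.

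This work gives a short, self-contained proof of both guarantees, for the same algorithm and under the same assumption. We treat each epoch as passive learning from the distribution of the labels that the algorithm records, and compare this distribution with the target by a pointwise inequality. The proof carries a single invariant, and it slightly improves the logarithmic factors.
\end{abstract}

\section{Introduction}

An active learner chooses which examples to have labeled, and tries to find a nearly optimal classifier in a hypothesis class with few such requests. Often it can also choose whom to ask: a costly oracle, whose labels define the task, or a cheap weak labeler, who may be wrong anywhere.

Zhang and Chaudhuri~\cite{ZC15} gave an algorithm for this setting that works in epochs. Where all plausible classifiers agree, it infers the label. Elsewhere, a learned \emph{difference classifier} decides which labeler to ask. Their main result is that the algorithm is consistent, and that the leading term of its label complexity depends only on the part of the disagreement region where a good difference classifier calls for the oracle.

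The difficulty is that the training labels come from three sources, two of which are biased. The original proof compares each training set with a hypothetical copy labeled entirely by the oracle. It maintains three invariants, needs concentration for pairs of classifiers, and passes repeatedly between the two samples and the target distribution. This work shows that the hypothetical copy is unnecessary.

Our first observation is that the bias can be dealt with before any sample is drawn. The training set of an epoch is an iid sample from some distribution $Q$. Unless the difference classifier makes a false negative error, the recorded label is either the oracle's or that of the best classifier $h^*$, and the latter only helps $h^*$. So it suffices to learn passively from $Q$, and the algorithm's stopping rule certifies that this has been done.

Our second observation is that the uniform convergence needed is then only that \emph{square roots} of empirical frequencies are close to square roots of probabilities. In this form the errors simply add, and there are no quadratic inequalities to solve. The same fact controls the confidence set, the difference classifier, the stopping time and the number of queries.

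\paragraph{Related Work.} The algorithm and the theorems are due to~\cite{ZC15}; see also~\cite{Z17}. The distribution $Q$ appears in~\cite{ZC15} as $\hat D_k$, where it is used only to bound the stopping time. We keep their approach to that bound, as well as their feasibility-then-optimality argument for the difference classifier. What is new here is to run the whole analysis through $Q$. Chen et al.~\cite{C22} later studied weak labelers with a different algorithm and a different assumption, and their bounds do not imply the ones proved here.

Disagreement-based active learning was developed in~\cite{CAL94,BBL09,H07,DHM07}. The idea that inferred labels are biased in favor of $h^*$ comes from~\cite{DHM07,H10}. It is central to~\cite{ZC15}, and Huang et al.~\cite{HAHLS15} apply it to expected errors with a single labeler, as we do with two. Our concentration tool is a form of the classical relative deviation inequality~\cite{V98,AST93,CGM13}. We include its proof, so the only results we quote are Hoeffding's inequality and Sauer's lemma.

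\section{Preliminaries}

\paragraph{The Model.} Unlabeled examples $x$ come from a distribution $U$. On a query $x$, the oracle $O$ returns $y_O\sim\P_O(\cdot|x)$ and the weak labeler $W$ returns $y_W\sim\P_W(\cdot|x)$, both in $\{-1,1\}$. Let $\calD$ be the law of $(x,y_O,y_W)$, with the labels independent given $x$, and let $D$ be the law of $(x,y_O)$. The learner has a hypothesis class $\calH$ and a class $\calH^{df}$ of difference classifiers, of finite VC dimensions $d,d'\ge1$. It is also given $\epsilon,\delta\in(0,1)$. Only queries to $O$ are counted. We make the usual measurability assumptions.

\paragraph{More Definitions and Notation.} We write $\err_Q(h)$ for the error of $h$ under a distribution $Q$ and $\err(h,S)$ for its error on a dataset $S$. Let $h^*$ minimize $\err_D$ over $\calH$, and let $\nu=\err_D(h^*)$. For $V\subseteq\calH$, the region $\DIS(V)$ consists of the points on which the members of $V$ are not unanimous. Put
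\[
B_U(h,r)=\{h'\in\calH:\P_U(h'(x)\ne h(x))\le r\},\qquad \Delta(r)=\DIS(B_U(h^*,r)).
\]
The disagreement coefficient is $\theta(r)=\sup_{h\in\calH}\sup_{r'\ge r}\P_U(\DIS(B_U(h,r')))/r'$.

\section{Algorithm}

We recall Algorithm 1 of~\cite{ZC15}, with its subroutines written in place and its constants unchanged. Let
\[
\epsilon_k=2^{-k},\qquad \delta_k=\frac{\delta}{4(k+1)^2},\qquad k_0=\lceil\log_2(1/\epsilon)\rceil .
\]
Each epoch $k=0,\dots,k_0$ produces a labeled dataset $\hat S_k$. This defines an empirical risk minimizer $\hat h_k\in\calH$ and a confidence set
\[
V_k=\{h\in\calH:\err(h,\hat S_k)\le\err(\hat h_k,\hat S_k)+3\epsilon_k/4\}.
\]
The output is $\hat h=\hat h_{k_0}$. The initial dataset $\hat S_0$ consists of $n_0=\lceil2^{26}(2d\ln2^{29}+\ln(96/\delta))\rceil$ examples labeled by $O$.

Epoch $k\ge1$ works with the region $R=\DIS(V_{k-1})$. A point $x$ lies in $R$ exactly when the empirically best classifier subject to $h(x)\ne\hat h_{k-1}(x)$ exists and lies in $V_{k-1}$, and this is how membership is tested. The epoch has three steps, each using fresh examples.

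\paragraph{Step 1: Measuring the Region.} For $i=1,2,\dots$, let $\hat p_i$ be the fraction of $2^i$ unlabeled examples that fall in $R$, and let $w_i=\sqrt{4\cdot2^{-i}\ln(24\cdot2^i/\delta_k)}$. If $\hat p_i+w_i<\epsilon_k/64$, pick any $\hat g\in\calH^{df}$ and skip to Step 3. Otherwise, if $w_i\le\hat p_i/3$, set $\hat p=2\hat p_i/3$ and go to Step 2.

\paragraph{Step 2: Training the Difference Classifier.} Let
\[
u=1024\hat p/\epsilon_k,\qquad m=\lceil 64u\,(d'\ln(512u)+\ln(144/\delta_k))\rceil .
\]
Draw $m$ examples from $U$ conditioned on $R$, and query both labelers on each. Call $g\in\calH^{df}$ \emph{feasible} if at most an $\epsilon_k/(256\hat p)$ fraction of them have $g(x)=-1$ and $y_O\ne y_W$. Let $\hat g$ be a feasible classifier that predicts $+1$ on the fewest of them.

\paragraph{Step 3: Adaptive Active Learning.} For $t=1,2,\dots$, form a dataset $S^t$ by drawing $2^t$ examples from $U$ and giving each the label
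\begin{equation}\label{eq:label}
\hat y=\begin{cases}
\hat h_{k-1}(x)&\text{if }x\notin R,\\
y_O&\text{if }x\in R\text{ and }\hat g(x)=+1,\\
y_W&\text{if }x\in R\text{ and }\hat g(x)=-1.
\end{cases}
\end{equation}
Stop with $\hat S_k=S^t$ at the first $t$ for which $2^t\ge d$ and
\begin{equation}\label{eq:stop}
\sigma_t+\sqrt{\sigma_t\min_{h\in\calH}\err(h,S^t)}\le\frac{\epsilon_k}{512},
\qquad\text{where }\ \sigma_t=\frac8{2^t}\Big(2d\ln\frac{2e2^t}{d}+\ln\frac{48t(t+1)}{\delta_k}\Big).
\end{equation}

\paragraph{Reading the Pseudocode.} The value of $n_0$ and the conditional sampling in Step 2 are as specified in Appendix A.3 of~\cite{ZC15}. The early exit in Step 1 is the footnote to their Algorithm 2. We have made the condition $2^t\ge d$ explicit, since for smaller samples the formula for $\sigma_t$ can be negative.

\section{Performance Guarantees}

\paragraph{Assumption.} As in~\cite{ZC15}, we assume that some difference classifier misses few differences in the disagreement region. The function $\alpha$ records how often it calls for the oracle.

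\begin{assumption}\label{ass}
For all $r,\eta>0$, some $g\in\calH^{df}$ satisfies
\[
\P_\calD(x\in\Delta(r),\ g(x)=-1,\ y_O\ne y_W)\le\eta
\quad\text{and}\quad
\P_\calD(x\in\Delta(r),\ g(x)=+1)\le\alpha(r,\eta).
\]
\end{assumption}

\paragraph{Consistency.} The first guarantee is Theorem 1 of~\cite{ZC15}.

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, the output satisfies $\err_D(\hat h)\le\nu+\epsilon$.
\end{theorem}

\paragraph{Label Complexity.} We state the second guarantee with its logarithms visible. Let $L_k=dk+\ln(1/\delta)$ and $L'_k=d'k+\ln(1/\delta)$. Throughout, $O(\cdot)$ hides only absolute constants.

\begin{theorem}[Label Complexity]\label{thm:lc}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item In each epoch $k=1,\dots,k_0$, the number of queries to the oracle is
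\begin{equation}\label{eq:epoch}
O\bigg(\frac{(2\nu+\epsilon_{k-1})\big(\alpha(2\nu+\epsilon_{k-1},\epsilon_{k-1}/1024)+\epsilon_{k-1}\big)}{\epsilon_k^2}\,L_k
+\frac{\P_U(\Delta(2\nu+\epsilon_{k-1}))}{\epsilon_k}\,L'_k\bigg).
\end{equation}
\item Over the whole run, the number of queries to the oracle is
\begin{equation}\label{eq:total}
O\bigg(\sup_{r\ge\epsilon}\frac{\alpha(2\nu+r,r/1024)+r}{2\nu+r}\Big(\frac{\nu^2}{\epsilon^2}+k_0\Big)L_{k_0}
+\theta(2\nu+\epsilon)\Big(\frac\nu\epsilon+k_0\Big)L'_{k_0}\bigg).
\end{equation}
\end{enumerate}
\end{theorem}

Suppressing factors logarithmic in $1/\epsilon$ and $1/\delta$ turns $L_k$, $L'_k$ and $k_0$ into $d$, $d'$ and $1$. This gives exactly the two bounds in Theorem 2 of~\cite{ZC15}.

\subsection{Discussion}

The first two invariants of~\cite{ZC15} relate the training set to its hypothetical copy, and the copy to $D$. Both disappear here. With them go the concentration bound for differences of errors, the empirical distances between classifiers, and the count of false negatives in the training set. Their Lemmas 4--6 and the first half of their Lemma 8 are replaced by our Lemmas~\ref{lem:bias} and~\ref{lem:passive}, which take a few lines each. Nothing is lost by giving up concentration for pairs, because the original proof always ends up bounding the distance between two classifiers by the sum of their errors.

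We also count the queries of Step 3 all at once, rather than round by round. As a result, the factor $d(\ln^2(1/\epsilon_k)+\ln^2(1/\delta_k))$ in their Lemma 2 improves to $L_k$.

\paragraph{Conclusion.} Each epoch of the Zhang--Chaudhuri algorithm is a passive learning problem in which $h^*$ keeps its advantage, up to twice the false negative error of the difference classifier. Both guarantees follow from this and standard uniform convergence. The appendices give the complete proof.

\appendix

\section{Notation}

\subsection{Notation for an Epoch}

When we study an epoch $k\ge1$, we condition on all earlier epochs, so that $R$ is fixed. Put
\[
r_k=2\nu+\epsilon_{k-1},\qquad \alpha_k=\alpha(r_k,\epsilon_{k-1}/1024),\qquad \phi_k=\P_U(\Delta(r_k)).
\]
For $g\in\calH^{df}$, the masses of its false negatives and of its positives in $R$ are
\[
\FN(g)=\P_\calD(x\in R,\ g(x)=-1,\ y_O\ne y_W),\qquad \POS(g)=\P_\calD(x\in R,\ g(x)=+1).
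\]
Once $\hat g$ is also fixed, let $Q$ be the law of $(x,\hat y)$, where $(x,y_O,y_W)\sim\calD$ and $\hat y$ is given by~\eqref{eq:label}.

\subsection{Concentration Inequalities}

\emph{Hoeffding's inequality}~\cite{Hoe63} says that a sum of $n$ independent variables, each confined to an interval of length $c$, deviates from its mean by more than $z$ with probability at most $2e^{-2z^2/(nc^2)}$. \emph{Sauer's lemma}~\cite{S72} says that a family of VC dimension at most $v$ cuts out at most $(eM/v)^v$ subsets of any $M\ge v\ge1$ points. We also use
\begin{equation}\label{eq:log}
v\ln(2en/v)\le2\lambda n+v\ln(1/\lambda)\qquad\text{for all }\lambda>0,
\end{equation}
which is the inequality $\ln(ez)\le z$ at $z=2\lambda n/v$.

\begin{fact}\label{fact}
Let $\calA$ be a family of events of VC dimension at most $v$, where $v\ge1$. Let $P_n$ be the empirical measure of $n\ge v$ iid draws from $P$, and let $s>0$. Then
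\[
\big|\sqrt{P_n(A)}-\sqrt{P(A)}\big|\le\sqrt s\qquad\text{for all }A\in\calA,
\]
except with probability at most $12(2en/v)^ve^{-ns/4}\le12(16/s)^ve^{-ns/8}$.
\end{fact}

The proof is in Appendix~\ref{app:rest}. We apply the fact to the events $\{h(x)\ne y\}$ with $h\in\calH$, taking $v=d$. We also apply it to each of the families $\{g(x)=-1,\ y_O\ne y_W\}$ and $\{g(x)=+1\}$ with $g\in\calH^{df}$, taking $v=d'$.

\section{Proof Outline and Main Lemmas}

We prove the following statement by induction on $k$.

\begin{invariant}\label{inv}
The set $V_k$ contains $h^*$, and every $h\in V_k$ has $\err_D(h)\le\nu+\epsilon_k$.
\end{invariant}

Lemmas~\ref{lem:bias} and~\ref{lem:passive} are deterministic. They show that the invariant is preserved if $\FN(\hat g)$ is small and the sample represents $Q$ well. Lemmas~\ref{lem:dc} and~\ref{lem:adaptive} verify these two conditions and count the queries.

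\subsection{Label Inference and the Confidence Set}

\begin{lemma}\label{lem:bias}
If $h^*\in V_{k-1}$, then $\err_Q(h^*)\le\nu+\FN(\hat g)$, and every $h\in\calH$ satisfies
\[
\err_D(h)-\nu\le\err_Q(h)-\err_Q(h^*)+2\,\FN(\hat g).
\]
\end{lemma}

\begin{proof}
Both $\hat h_{k-1}$ and $h^*$ lie in $V_{k-1}$, so they agree outside $R$. Hence $\hat y\in\{y_O,h^*(x)\}$, except on a false negative of $\hat g$ in $R$. The label $y=h^*(x)$ minimizes $\mathbf 1[h^*(x)\ne y]$ and maximizes $\mathbf 1[h(x)\ne y]-\mathbf 1[h^*(x)\ne y]$. So replacing $y_O$ by $\hat y$ neither raises the first quantity nor lowers the second, except on such a false negative, where they change by at most $1$ and $2$ respectively. Take expectations.
\end{proof}

\begin{lemma}\label{lem:passive}
Let $k\ge0$. Suppose that a distribution $Q$ and a number $\sigma>0$ satisfy, for all $h\in\calH$,
\begin{enumerate}
\item[(a)] $\err_D(h)-\nu\le\err_Q(h)-\err_Q(h^*)+\epsilon_k/32$;
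\item[(b)] $\big|\sqrt{\err(h,\hat S_k)}-\sqrt{\err_Q(h)}\big|\le\sqrt\sigma$;
\item[(c)] $\sigma+\sqrt{\sigma\,\err(\hat h_k,\hat S_k)}\le\epsilon_k/512$.
\end{enumerate}
Then Invariant~\ref{inv} holds at $k$.
\end{lemma}

\begin{proof}
Write $\ell(h)=\err_Q(h)$, $\hat\ell(h)=\err(h,\hat S_k)$ and $a=\hat\ell(\hat h_k)$. Suppose that the smaller of $\ell(h)$ and $\hat\ell(h)$ is some $z\le a+\epsilon_k$. By (b), the larger is at most $(\sqrt z+\sqrt\sigma)^2$. So by (c),
\begin{equation}\label{eq:close}
|\ell(h)-\hat\ell(h)|\le\sigma+2\sqrt{\sigma a}+2\sqrt{\sigma\epsilon_k}\le\frac{\epsilon_k}{256}+\frac{2\epsilon_k}{\sqrt{512}}\le\frac{\epsilon_k}{10}.
\end{equation}
This applies to every $h\in V_k$. It also applies to $h^*$, because (a) and $\err_D(\hat h_k)\ge\nu$ give
\[
\ell(h^*)\le\ell(\hat h_k)+\epsilon_k/32\le a+\epsilon_k/10+\epsilon_k/32 .
\]
Since $\frac2{10}+\frac1{32}<\frac14$, we get $\hat\ell(h^*)\le a+\epsilon_k/4$, so $h^*\in V_k$. Finally, for $h\in V_k$, (a) and~\eqref{eq:close} give
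\[
\err_D(h)-\nu\le\hat\ell(h)-\hat\ell(h^*)+\epsilon_k/4\le\hat\ell(h)-a+\epsilon_k/4\le\epsilon_k.\qedhere
\]
\end{proof}

\subsection{Training the Difference Classifier}

\begin{lemma}\label{lem:dc}
Suppose that Assumption~\ref{ass} holds and that Invariant~\ref{inv} holds at $k-1$. With probability at least $1-\delta_k/4$, Steps 1 and 2 make $O(\phi_kL'_k/\epsilon_k)$ oracle queries and return a $\hat g$ with
\begin{equation}\label{eq:dc}
\FN(\hat g)\le\epsilon_k/64,\qquad\POS(\hat g)\le2\alpha_k+\epsilon_k .
\end{equation}
\end{lemma}

\begin{proof}
Each $h\in V_{k-1}$ differs from $h^*$ with probability at most $\err_D(h)+\nu\le r_k$, so $R\subseteq\Delta(r_k)$. Thus $p:=\P_U(R)\le\phi_k$, and Assumption~\ref{ass} provides a $g^*$ with $\FN(g^*)\le\epsilon_k/512$ and $\POS(g^*)\le\alpha_k$.

Step 1 ends at the latest when $4w_i\le\epsilon_k/64$. By Hoeffding's inequality, $|\hat p_i-p|\le w_i$ for all $i$, except with probability $\sum_i2\exp(-2^{i+1}w_i^2)\le\delta_k/12$. Assume that this holds. If Step 2 is skipped, then $p<\epsilon_k/64$, no query is made, and every $\hat g$ satisfies~\eqref{eq:dc}. Otherwise, in the last round of Step 1,
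\[
\hat p\le\hat p_i-w_i\le p\le\hat p_i+w_i\le2\hat p\qquad\text{and}\qquad\hat p_i+w_i\ge\epsilon_k/64 .
\]
Hence $8\le u\le1024\phi_k/\epsilon_k$, and the number of queries is $m=O(\phi_kL'_k/\epsilon_k)$.

Let $\widehat\FN(g)$ and $\widehat\POS(g)$ be $p$ times the fractions of false negatives and of positives of $g$ in the sample of Step 2. Apply Fact~\ref{fact} to both families, under $\calD$ conditioned on $x\in R$, with $s=1/(8u)$. Each application fails with probability at most $12(128u)^{d'}e^{-m/(64u)}\le\delta_k/12$. If neither fails, then passing between $\FN$ and $\widehat\FN$, or between $\POS$ and $\widehat\POS$, changes the square root by at most
\[
\sqrt{ps}\le\sqrt{2\hat p/(8u)}=\sqrt{\epsilon_k}/64=:\kappa .
\]
Feasibility means $\widehat\FN(g)\le p\epsilon_k/(256\hat p)$, and this threshold lies between $16\kappa^2$ and $32\kappa^2$. Now $\FN(g^*)\le8\kappa^2$, so $\widehat\FN(g^*)\le(\sqrt8+1)^2\kappa^2\le16\kappa^2$ and $g^*$ is feasible. Therefore $\hat g$ exists and $\widehat\POS(\hat g)\le\widehat\POS(g^*)$. It follows that
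\[
\FN(\hat g)\le(\sqrt{32}+1)^2\kappa^2\le\epsilon_k/64,\qquad
\POS(\hat g)\le(\sqrt{\alpha_k}+2\kappa)^2\le2\alpha_k+\epsilon_k.\qedhere
\]
\end{proof}

\subsection{Adaptive Sampling}

\begin{lemma}\label{lem:adaptive}
Suppose that $h^*\in V_{k-1}$, and condition on a $\hat g$ that satisfies~\eqref{eq:dc}. With probability at least $1-\delta_k/2$, Step 3 stops after $O\big((\nu+\epsilon_k)(\alpha_k+\epsilon_k)L_k/\epsilon_k^2\big)$ oracle queries, and Invariant~\ref{inv} holds at $k$.
\end{lemma}

\begin{proof}
Let Step 3 read its examples in order from an infinite iid sequence of triples from $\calD$, with queries revealing the labels. Then each $S^t$ is an iid sample from $Q$, defined whether or not round $t$ is reached. By the first bound in Fact~\ref{fact},
\begin{equation}\label{eq:rounds}
\big|\sqrt{\err(h,S^t)}-\sqrt{\err_Q(h)}\big|\le\sqrt{\sigma_t}\qquad\text{for all }h\in\calH\text{ and all }t\text{ with }2^t\ge d,
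\end{equation}
except with probability at most $\sum_t12\delta_k/(48t(t+1))=\delta_k/4$. Assume~\eqref{eq:rounds}.

\emph{The invariant.} When Step 3 stops, conditions (a), (b) and (c) of Lemma~\ref{lem:passive} hold by Lemma~\ref{lem:bias}, \eqref{eq:rounds} and~\eqref{eq:stop} respectively.

\emph{The stopping time.} Let $s=2^{-20}\epsilon_k^2/(\nu+\epsilon_k)$, and let $N=2^T$ be the least power of two with
\[
N\ge\frac{16}s\Big(3d\ln\frac{96}s+\ln\frac{48}{\delta_k}\Big).
\]
Then $N\ge d$ and $N=O((\nu+\epsilon_k)L_k/\epsilon_k^2)$. Using $T(T+1)\le2N\le(2eN/d)^d$, and then~\eqref{eq:log} with $\lambda=s/96$, we get
\[
\sigma_T\le\frac8N\Big(3d\ln\frac{2eN}d+\ln\frac{48}{\delta_k}\Big)\le\frac s2+\frac8N\Big(3d\ln\frac{96}s+\ln\frac{48}{\delta_k}\Big)\le s .
\]
By Lemma~\ref{lem:bias} and~\eqref{eq:rounds}, $\sqrt{\err(h^*,S^T)}\le\sqrt{\nu+\epsilon_k}+\sqrt s$. So at $t=T$ the left side of~\eqref{eq:stop} is at most $2s+\sqrt{s(\nu+\epsilon_k)}\le\epsilon_k/512$. Step 3 therefore stops by round $T$, having read fewer than $2N$ triples.

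\emph{The queries.} A triple causes an oracle query only if $x\in R$ and $\hat g(x)=+1$. Apply Fact~\ref{fact} to this single event and the first $2N$ triples, with $v=1$. Except with probability $12(16/s)e^{-Ns/4}\le\delta_k/4$, the event occurs at most $2N\big(\sqrt{\POS(\hat g)}+\sqrt s\big)^2=O(N(\alpha_k+\epsilon_k))$ times.
\end{proof}

\subsection{Putting It Together}

\begin{proof}[Proof of Theorems~\ref{thm:cons} and~\ref{thm:lc}]
For $k=0$, use Lemma~\ref{lem:passive} with $Q=D$ and $\sigma=2^{-20}$. Conditions (a) and (c) are immediate. By Fact~\ref{fact}, condition (b) fails with probability at most $12\cdot2^{24d}e^{-n_0/2^{23}}\le\delta_0$.

For $k\ge1$, given Invariant~\ref{inv} at $k-1$, Lemmas~\ref{lem:dc} and~\ref{lem:adaptive} yield the invariant at $k$ and the bound~\eqref{eq:epoch}, except with probability at most $\delta_k$. Since $\sum_{k\ge0}\delta_k<\delta$, these conclusions hold in all epochs with probability at least $1-\delta$. Theorem~\ref{thm:cons} follows, because $\hat h\in V_{k_0}$ and $\epsilon_{k_0}\le\epsilon$.

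It remains to sum~\eqref{eq:epoch}. Let $\Gamma$ be the supremum in~\eqref{eq:total}. For $k\le k_0$ we have $\epsilon_{k-1}>\epsilon$, so $\alpha_k+\epsilon_{k-1}\le\Gamma r_k$ and $\phi_k\le\theta(2\nu+\epsilon)r_k$. As $r_k/\epsilon_k=2(2^k\nu+1)$, epoch $k$ makes
\[
O\big(\Gamma\,(4^k\nu^2+1)L_{k_0}+\theta(2\nu+\epsilon)(2^k\nu+1)L'_{k_0}\big)
\]
queries. Summing the geometric series and using $2^{k_0}<2/\epsilon$ gives~\eqref{eq:total}. The $n_0=O(L_{k_0})$ initial queries are absorbed, since taking $r=1$ shows that $\Gamma\ge1/3$.
\end{proof}

\section{Remaining Proofs}\label{app:rest}

\begin{proof}[Proof of Fact~\ref{fact}]
We use the symmetrization argument of Vapnik and Chervonenkis. We may assume $ns>2$, as otherwise the bound exceeds $1$. Put $z=\sqrt s-\sqrt{2/n}>0$, and let $P'_n$ be the empirical measure of a second, independent sample.

For a fixed $A$ with $P(A)>0$,
\[
\mathbb E\big(\sqrt{P'_n(A)}-\sqrt{P(A)}\big)^2\le\mathbb E\big(P'_n(A)-P(A)\big)^2/P(A)\le1/n .
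\]
By Markov's inequality, $|\sqrt{P'_n(A)}-\sqrt{P(A)}|\le\sqrt{2/n}$ with probability at least $1/2$, and this is trivial if $P(A)=0$. Apply this to an $A$ on which the first sample fails. By the triangle inequality, the failure probability is at most twice the probability that $|\sqrt{P_n(A)}-\sqrt{P'_n(A)}|>z$ for some $A\in\calA$. In terms of the counts $a=nP_n(A)$ and $b=nP'_n(A)$, this inequality implies
\[
|a-b|>z\sqrt n\,(\sqrt a+\sqrt b)\ge z\sqrt{n(a+b)} .
\]
Now swap the $j$th points of the two samples with probability $1/2$, independently for each $j$. This preserves their joint law. Given the points, $a+b$ is fixed and $a-b$ is a sum of at most $a+b$ independent signs. By Hoeffding's inequality, the last display has probability at most $2e^{-nz^2/2}$ for each $A$. By Sauer's lemma, at most $(2en/v)^v$ choices of $A$ need to be considered.

The failure probability is thus at most $4(2en/v)^ve^{-nz^2/2}$. Since $s\le2z^2+4/n$ and $4e<12$, this gives the first bound. The second follows from~\eqref{eq:log} with $\lambda=s/16$.
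\end{proof}

\end{document}
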